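# THE PRICE OF A LIPSCHITZ POLICY IN HIDDEN-PARAMETER MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent in a Hidden-Parameter MDP (HiP-MDP) can use an estimate of the task parameter to plan (*model transfer*), or can feed it to a pretrained policy (*policy transfer*). The regret bound of Fu et al. (2023) for policy transfer assumes a policy that is both optimal and Lipschitz in the parameter. Such a policy need not exist. We ask how large the Lipschitz constant $L$ must be for policy transfer to meet the guarantee of model transfer up to a constant factor. Let $H$ be the effective horizon and $\epsilon$ the estimation error. If only the rewards vary across tasks, the answer is $\Theta(\log H/\epsilon)$. If the dynamics also vary, it is $\tilde\Theta(H/\epsilon)$. Both statements hold in every fixed parameter dimension. We also determine the regret of smoother policies. In units where model transfer guarantees $2\epsilon$, it is $\Theta(\epsilon+\log H/L)$ for hidden rewards. For hidden dynamics with a scalar parameter and $L\ge1/\epsilon$, it is $\epsilon+(H\epsilon^2/L)^{1/3}$, up to a factor $O(\log H)$.

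## 1 INTRODUCTION

A HiP-MDP (Doshi-Velez & Konidaris, 2016) is a family of control tasks indexed by a low-dimensional parameter that the agent must estimate. Fu et al. (2023) study how the estimation error affects two kinds of algorithm. Model transfer solves the estimated task. Policy transfer evaluates one *joint policy* at the current state and the estimate. Their regret bound for policy transfer is proportional to the Lipschitz constant of an optimal joint policy.

That constant is infinite in very simple problems. With one state and two actions paying $\theta$ and $-\theta$, the optimal action jumps at $\theta=0$. If jumps are allowed, on the other hand, a joint policy can copy the planner, and the two methods coincide. We therefore treat the Lipschitz constant as a budget and ask what regret it buys.

The difficulty is that a smooth policy must sometimes hesitate between plans, and a stationary policy can hesitate again at every step. Alternating between two good plans can be much worse than following either. The usual analysis of softmax or randomized smoothing charges for this at each step, which costs a factor of the horizon.

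We show that the true cost depends on what is hidden. For hidden dynamics and a scalar parameter, an explicit policy pays only the cube root of the horizon, and no policy does better by more than a logarithm. For hidden rewards, the cost is exactly logarithmic in every fixed dimension. The two cases correspond to the two types of environment tested by Fu et al., *ball-wind* and *ball-goal*. The Lipschitz constants they require in the worst case are exponentially far apart.

## 2 BACKGROUND AND RELATED WORK

The state space $S$ and action space $A$ are finite metric spaces, and $A$ has diameter at most one. None of our bounds depends on their sizes. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. Task $\theta$ has reward $R_\theta$, transition kernel $T_\theta$ and discount $\gamma$. We put $H=1/(1-\gamma)$ and assume $H\ge2$. The 1-Wasserstein distance is denoted by $W$.

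**Definition 2.1.** A HiP-MDP is *Lipschitz* if $R_\theta(s,a)$ is $K_R^S$-Lipschitz in $s$ and $K_R^\Omega$-Lipschitz in $\theta$, the kernel $T_\theta(\cdot|s,a)$ is $K_T^S$-Lipschitz in $s$ and $K_T^\Omega$-Lipschitz in $\theta$ under $W$, and $\gamma K_T^S<1$. Its *transfer constant* is
$$K=H\left(K_R^\Omega+\frac{\gamma K_R^SK_T^\Omega}{1-\gamma K_T^S}\right).$$

This is the coefficient of $\epsilon$ in the model transfer bound of Fu et al. (2023, Lemma 4.5). We assume $K>0$.

Write $V_\theta$ and $Q_\theta$ for the optimal value functions of task $\theta$, and $V_\theta^\pi$ for the value of a policy $\pi$. Fix optimal actions $a_\theta(s)$, and define the *gap* $g_\theta(s,a)=V_\theta(s)-Q_\theta(s,a)\ge0$. The agent's estimate of $\theta$ is denoted by $\lambda$.

**Definition 2.2.** A *joint policy* assigns a stationary policy $\pi_\lambda$ to each $\lambda\in\Theta$. It is *$L$-Lipschitz* if
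$$W(\pi_\lambda(\cdot|s),\pi_{\lambda'}(\cdot|s))\le L\|\lambda-\lambda'\|\qquad\text{for all }s,\lambda,\lambda'.$$

Fu et al. let the estimate be a distribution $\hat\omega$ with $W(\hat\omega,\delta_\theta)\le\epsilon$, and write $K_\pi^\Omega$ for $L$. The two formulations give the same problem. In one direction, restrict to point masses. In the other, pass to the mean of $\hat\omega$, which is a 1-Lipschitz map.

**Definition 2.3.** The regret of a joint policy and the normalized minimax regret are
$$\mathrm{Reg}_\epsilon(\pi)=\sup_{\|\theta-\lambda\|\le\epsilon}\max_s\big[V_\theta(s)-V_\theta^{\pi_\lambda}(s)\big],\qquad \mathcal R_d=\sup_{\mathcal M}\ \inf_{\pi\ L\text{-Lipschitz}}\frac{\mathrm{Reg}_\epsilon(\pi)}{K}.$$
Here $\mathcal M$ ranges over Lipschitz HiP-MDPs with the given $d$ and $H$. Restricting to those whose dynamics do not depend on $\theta$ defines $\mathcal R_d^{\rm rew}$.

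The policy is designed with full knowledge of the task family. As in Fu et al., it must serve every start distribution. Claim 5.2 treats a known start distribution. Throughout, $c,C$ denote positive absolute constants and $C_d$ depends only on $d$.

The one-step trade-off between accuracy and smoothness was studied by Epasto et al. (2020), and Karbasi et al. (2023) use softmax policies to obtain stability in MDPs. In our normalization, the standard softmax analysis gives $O(\epsilon+H\log|A|/L)$. Smoothness in the *state* is studied by Pfrommer et al. (2023) and Berry et al. (2026). Closest to our hidden-reward result, Müller & Montúfar (2022) and Zeng et al. (2023) mix occupancy measures to connect good policies by continuous paths. We borrow that operation. Their results concern a fixed objective and give no Lipschitz constant that is uniform over MDPs. We know of no earlier lower bound showing that smoothness in the task parameter has a cost, relative to model transfer, that grows with the horizon.

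## 3 LIPSCHITZ JOINT POLICIES OF HIP-MDPS

We begin with a form of the simulation lemma (Kearns & Singh, 2002; Asadi et al., 2018). It says that regret can be measured with the gaps of any nearby task. Complete proofs of all statements are in Appendix A.

**Lemma 3.1.** *For all $\theta,z\in\Theta$,*
$$\|R_\theta+\gamma T_\theta V_z-Q_z\|_\infty\le K\|\theta-z\|/H,\tag{1}$$
*and both $\|V_\theta-V_z\|_\infty$ and $\|Q_\theta-Q_z\|_\infty$ are at most $K\|\theta-z\|$. For any stationary policy $\pi$ run from $s$ in task $\theta$,*
$$V_\theta(s)-V_\theta^\pi(s)\le2K\|\theta-z\|+\mathbb E\sum_{t\ge0}\gamma^tg_z(s_t,a_t),\tag{2}$$
*with equality when $z=\theta$.*

Taking $z=\lambda$ shows that model transfer has regret at most $2K\epsilon$. This is our benchmark. The lemma also gives the elementary bounds for policy transfer.

**Corollary 3.2.** $\ \max\{\epsilon,1/(8L)\}\le\mathcal R_d^{\rm rew}\le\mathcal R_d\le2\epsilon+2H\sqrt d/L.$

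The upper bound comes from adding fresh Gaussian noise to the estimate at every step. The next two sections address the factor $H$ between the two sides.

## 4 PERFORMANCE BOUNDS WITH HIDDEN DYNAMICS

Let $d=1$ and $L\epsilon\ge1$. Extend the task family to $\mathbb R$ by projecting onto $\Theta$. Set $\delta=4\epsilon$ and $\ell=L/(4K)$. Given $\lambda$, let $z_0\le\lambda\le z_1$ be consecutive multiples of $\delta$. Write $V_i,Q_i,g_i,a_i$ for the quantities of task $z_i$. At state $s$, compute
$$b=4K\Big(\lambda-\frac{z_0+z_1}2\Big),\qquad x=V_1(s)-V_0(s)+b,\qquad \alpha=g_0(s,a_1(s)),\qquad\beta=g_1(s,a_0(s)).$$
The *balanced policy* acts as follows.

- With probability $\rho=\min\{1,\ell|x|\}$, it is greedy: it plays $a_1(s)$ if $x\ge0$, and $a_0(s)$ otherwise.
- Otherwise it holds a lottery: it plays $a_1(s)$ with probability $p=\beta/(\alpha+\beta)$, and $a_0(s)$ with probability $1-p$. We take $p=1/2$ if $\alpha=\beta=0$.

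The greedy branch resembles generalized policy improvement (Barreto et al., 2017). The lottery is a form of inverse gap weighting (Abe & Long, 1999).

**Theorem 4.1.** *If $d=1$ and $L\epsilon\ge1$, the balanced policy is $L$-Lipschitz and has regret at most $CK\big(\epsilon+(H\epsilon^2/L)^{1/3}\big)$.*

*Proof.* (sketch) The lottery costs both reference tasks the same amount, so it moves $x$ with mean zero. An expensive lottery moves $x$ a long way. A convex potential converts this spread into a gain that pays for the lottery, until $|x|$ is large enough for the greedy branch to pay for it. See Appendix A.2. □

The cube root cannot be improved.

**Theorem 4.2.** *For every $d\ge1$, if $L\epsilon\ge1$, then*
$$\mathcal R_d\ge c\left(\epsilon+\frac{(H\epsilon^2/L)^{1/3}}{\log H}\right).$$

The hard instances have two actions and are described in Section 6. At $L=1/\epsilon$, which suffices for a one-step problem, every joint policy loses a factor $\Omega(H^{1/3}/\log H)$ against model transfer on these instances.

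## 5 PERFORMANCE BOUNDS WITH HIDDEN REWARDS

When all tasks share their dynamics, the designer knows where each plan leads. The current state then carries evidence about which plan the agent has been following. This reduces the polynomial cost to a logarithm.

**Theorem 5.1.** *For all $d\ge1$, $L>0$ and $\epsilon\ge0$,*
$$c\Big(\epsilon+\frac{\log H}L\Big)\le\mathcal R_d^{\rm rew}\le2\epsilon+C_d\frac{\log H}L.$$

*Proof.* (sketch) We mix the occupancy measures of nearby tasks, adding starting mass wherever their plans conflict. This bounds an exponential moment of the regret over start states. A fixed point places the starting mass on the worst states. A continuity estimate then gives a bound for every state and estimate. See Appendices A.3 and A.5. □

The separation persists when the start distribution is given in advance.

**Claim 5.2.** *Suppose each instance comes with a start distribution $\mu$ known to the designer, and replace $\max_s$ in Definition 2.3 by $\mathbb E_{s\sim\mu}$. Then Corollary 3.2 still holds and $\mathcal R_d^{\rm rew}\le2\epsilon+C_d/L$. If $L\epsilon\ge1$, then*
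$$\mathcal R_d\ge c\left(\frac{H\epsilon^3}{L\log^3H}\right)^{1/4}.$$

**Summary** Fix $d$ and a constant $C_0>2$. Let $L^*$ be the infimum of the budgets for which the normalized minimax regret is at most $C_0\epsilon$. Since this regret is nonincreasing in $L$, the results above give the following values of $\epsilon L^*$ as $H\to\infty$.

| | Known start distribution | Every start state |
|---|---|---|
| Hidden rewards | $\Theta(1)$ | $\Theta(\log H)$ |
| Hidden rewards and dynamics | $\Omega(H/\log^3H)$ and $O(H)$ | $\Omega(H/\log^3H)$ and $O(H)$ |

## 6 THE CORRIDOR ENVIRONMENT

The horizon-dependent lower bounds all use one environment. Both ends of a corridor are rewarding, the hidden parameter decides which is better, and lingering in the middle is costly. That a continuous decision rule must linger for some input is Buridan's principle (Lamport, 2012). We need a quantitative version for randomized policies with arbitrary dependence on the state.

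Let $H$ be large and $\Theta=[-1,1]$. Choose a positive integer $k\le\lceil\sqrt H\rceil$, a probability $q\le1/(16k)$, and a Lipschitz function $\chi:\Theta\to[0,1]$. Put $n=\lfloor H/(2000k)\rfloor$ and $N=2nk$, so that $H/2000\le N\le H/1000$.

- **States:** $\{-N,\dots,N\}$, with the metric $\lceil|x-x'|/(2k)\rceil$.
- **Actions:** $\{0,1\}$, at distance one.
- **Transitions:** With probability $1-q$, action $a$ moves one step right with probability $1/4+a/2$, and one step left otherwise. With probability $q$, a *gust* occurs instead. The gust has type $1$ with probability $\chi(\theta)$, and type $0$ otherwise. A gust of type $i$ rounds the state to the nearest point of $ik+2k\mathbb Z$, with ties upward. All moves are clipped to $[-N,N]$.
- **Reward:** $R_\theta(x)=(|x|+\theta x)/N$.

**Lemma 6.1.** *The corridor is a Lipschitz HiP-MDP with $K_T^S\le1$, $K_R^S\le4k/N$ and $K\le H(1+8000\,kq\,\mathrm{Lip}(\chi))$.*

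The argument divides the middle half of the corridor into blocks of length $k$. As the estimate runs from $-1$ to $1$, a good policy must reverse its net direction in every block. If two blocks are undecided at once, gusts can hold the agent in the middle for the whole horizon. The blocks must therefore reverse one at a time, which forces a large Lipschitz constant.

## 7 CONCLUSION

We determined, up to logarithmic factors, the Lipschitz constant at which policy transfer meets the guarantee of model transfer. Its dependence on the horizon is logarithmic for hidden rewards and nearly linear for hidden dynamics.

Some questions remain open. Theorems 4.1 and 4.2 differ by a factor $\log H$. For hidden dynamics with $d\ge2$ or a known start distribution, we locate $L^*$ but do not determine the whole regret curve. The results are worst-case statements about stationary policies, with unoptimized constants, and the corridor uses a non-Euclidean state metric. The upper bounds do not control smoothness in the state, and Theorem 5.1 does not supply an efficient algorithm.

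## A PROOFS

Since $A$ has diameter at most one, the Wasserstein distance between action distributions is at most their total variation distance.

### A.1 Lemma 3.1 and Corollary 3.2

*Proof of Lemma 3.1.* A Bellman update takes a $D$-Lipschitz function to a $(K_R^S+\gamma K_T^SD)$-Lipschitz function. Hence $V_z$ is $K_R^S/(1-\gamma K_T^S)$-Lipschitz, and Wasserstein duality gives (1). It follows that
$$\|V_\theta-V_z\|_\infty\le\|Q_\theta-Q_z\|_\infty\le K\|\theta-z\|/H+\gamma\|V_\theta-V_z\|_\infty,$$
which proves the second assertion. Telescoping gives
$$V_z(s)-V_\theta^\pi(s)=\mathbb E\sum_t\gamma^t\big[V_z(s_t)-(R_\theta+\gamma T_\theta V_z)(s_t,a_t)\big].$$
By (1), each bracket is within $K\|\theta-z\|/H$ of $g_z(s_t,a_t)$. This proves (2). □

*Proof of Corollary 3.2.* At each step, draw from $\mathcal N(\lambda,L^{-2}I)$, project onto $\Theta$ to obtain $z$, and play $a_z(s)$. Pinsker's inequality shows that this policy is $L$-Lipschitz. Lemma 3.1 gives $g_\lambda(s,a_z(s))\le2K\|z-\lambda\|$, whose mean is at most $2K\sqrt d/L$. Now apply (2) with reference task $\lambda$.

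For the lower bound, take one state, actions $\{0,1\}$, reward $(2a-1)\theta$, and a large interval $\Theta$ centered at zero. Here $K=H$. By symmetry, assume that $\pi_0$ plays action $0$ with probability at least $1/2$. The regret at $(\theta,\lambda)=(\epsilon,0)$ is then at least $H\epsilon$. At $\theta=\lambda=1/(4L)$, action $0$ has probability at least $1/4$, so the regret is at least $H/(8L)$. □

### A.2 Theorem 4.1

*Smoothness.* Put $\Delta=K\delta$. Then $|V_1-V_0|\le\Delta$, $|b|\le2\Delta$, and $\ell\Delta=L\epsilon\ge1$. The probability of selecting index $1$ is $p+(1-p)\rho$ for $x\ge0$, and $p(1-\rho)$ for $x\le0$. It is $\ell$-Lipschitz in $x$, hence $L$-Lipschitz in $\lambda$. At $\lambda=z_1$ we have $x\ge\Delta$, so the policy plays $a_1(s)$. At $\lambda=z_0$ it likewise plays $a_0(s)$. Thus the definitions on adjacent intervals agree.

*The potential.* Fix $\lambda$ and set
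$$M=\max\{4,(H/(L\delta))^{1/3}\},\qquad w=\frac4{\ell M},\qquad\tau=\frac{2w}M\le\frac w2.$$
Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi'(x)=M\min\{1,x/w\}$ for $x\ge0$. Define
$$\Phi(v_0,v_1)=\max\{v_0-b/2,\ v_1+b/2\}+\phi(v_1-v_0+b).$$
This function is convex and $(1+2M)$-Lipschitz in the maximum norm. Adding a constant to both arguments adds that constant to $\Phi$. Also $\Phi(0,0)\le(1+2M)\Delta$. Put $U(s)=\Phi(V_0(s),V_1(s))$. We claim that
$$\mathbb E_{a\sim\pi_\lambda(\cdot|s)}\,\Phi(Q_0(s,a),Q_1(s,a))\ge U(s)-\tau.\tag{3}$$

Action $a_1(s)$ replaces $(V_0,V_1)$ by $(V_0-\alpha,V_1)$, and action $a_0(s)$ replaces it by $(V_0,V_1-\beta)$. By symmetry assume $x\ge0$. The greedy branch leaves the maximum unchanged and raises $\phi$ by at least $\alpha\phi'(x)$.

The lottery lowers each coordinate by $\zeta=p\alpha=(1-p)\beta\le\alpha$ in expectation. So it lowers the expected maximum by at most $\zeta$, and it moves $x$ with mean zero. By convexity, the expected increase $J$ of $\phi$ satisfies
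$$J\ge p\,[\phi(x+\alpha)-\phi(x)-\alpha\phi'(x)]\ge0.$$
The total expected change of $\Phi$ is therefore at least $\rho\alpha\phi'(x)+(1-\rho)(J-\zeta)$. There are three cases.

1. If $\zeta\le\tau$, this is at least $-\tau$.
2. If $x\ge w/2$, then $\rho\ge2/M$ and $\phi'(x)\ge M/2$. The first term is at least $\alpha\ge\zeta$.
3. If $\zeta>\tau$ and $x<w/2$, then $\alpha>\tau$ and $x+\tau\le w$. Difference quotients of $\phi$ are nondecreasing, so
$$J\ge\zeta\left[\frac{\phi(x+\tau)-\phi(x)}\tau-\phi'(x)\right]=\zeta\frac{M\tau}{2w}=\zeta.$$

This proves (3).

*Regret.* Let $|\theta-\lambda|\le\epsilon$, so that $|\theta-z_i|\le2\delta$. Jensen's inequality and (1) give, at every $(s,a)$,
$$\begin{aligned}R_\theta+\gamma T_\theta U&\ge\Phi(R_\theta+\gamma T_\theta V_0,\ R_\theta+\gamma T_\theta V_1)-\Phi(0,0)/H\\&\ge\Phi(Q_0,Q_1)-3(1+2M)\Delta/H.\end{aligned}$$
Average over the action, apply (3), and iterate the Bellman operator of $\pi_\lambda$. This yields
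$$V_\theta^{\pi_\lambda}\ge U-H\tau-3(1+2M)\Delta.$$
Finally, $U\ge(V_0+V_1)/2\ge V_\theta-2\Delta$ and $H\tau=32HK/(LM^2)\le32M\Delta$. The regret is at most $(5+38M)\Delta\le160MK\epsilon$. □

### A.3 The upper bound in Theorem 5.1

Let $r=2/L$, and let $Z$ be a maximal $r$-separated subset of $\Theta$. Use the kernel $\kappa(\lambda,z)=e^{-\|\lambda-z\|/r}$ of the exponential mechanism (McSherry & Talwar, 2007). A ball of radius $ir$ contains at most $(2i+1)^d$ points of $Z$. Hence some $\Gamma\ge1$, depending only on $d$, satisfies
$$\sum_{z\in Z}\kappa(\lambda,z)(1+\|\lambda-z\|/r)\le\Gamma\qquad\text{for all }\lambda\in\mathbb R^d.$$
Set $\tau=4\Gamma Kr$ and $\sigma=2e^4\tau$. Let $P_z$ be the transition matrix of the policy $a_z$. Measures are row vectors.

*Step 1: the policy.* Given strictly positive probability vectors $(\mu_y)_{y\in Z}$, consider the linear equations
$$w_y=\nu_y(I-\gamma P_y)^{-1},\qquad\nu_y(s)=\mu_y(s)+\frac1\tau\sum_z\kappa(y,z)\,w_z(s)\,g_y(s,a_z(s)).\tag{4}$$
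The dynamics are shared, so $\sum_sw_z(s)g_y(s,a_z(s))$ is the regret of $a_z$ in task $y$, integrated against $\nu_z$. By Lemma 3.1 it is at most $2K\|y-z\|\,\|\nu_z\|_1$. The last term of (4) is therefore a positive linear operator on $(\nu_y)$, of norm at most $1/2$ for $\max_y\|\nu_y\|_1$. Its Neumann series gives a solution that is linear in $(\mu_y)$, with $\nu_y\ge\mu_y$ and $\|\nu_y\|_1\le2$.

For $\lambda\in\mathbb R^d$, put $m_\lambda=\sum_z\kappa(\lambda,z)w_z$. The policy $\pi_\lambda$ selects $z$ with probability
$$p_\lambda(z|s)=\kappa(\lambda,z)w_z(s)/m_\lambda(s)$$
and plays $a_z(s)$. The triangle inequality gives
$$p_{\lambda'}(z|s)\ge e^{-L\|\lambda-\lambda'\|}p_\lambda(z|s),\tag{5}$$
so the policy is $L$-Lipschitz.

*Step 2: an exponential moment.* This step is in the spirit of Khas'minskii's lemma. Fix $y\in Z$ and $\|\lambda-y\|\le2r$. Let $P$ be the transition matrix of $\pi_\lambda$, and define
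$$f(s)=\sum_zp_\lambda(z|s)g_y(s,a_z(s)),\qquad u=u_{\lambda,y}=(I-\gamma P)^{-1}f.$$
Since $m_\lambda P=\sum_z\kappa(\lambda,z)w_zP_z$, we have
$$m_\lambda(I-\gamma P)=\bar\nu:=\sum_z\kappa(\lambda,z)\nu_z.$$
Here $\|\bar\nu\|_1\le2\Gamma$ and $\bar\nu\ge e^{-2}\nu_y$. Also $\kappa(\lambda,z)\le e^2\kappa(y,z)$, so (4) gives
$$m_\lambda(s)f(s)\le e^2\tau\nu_y(s)\le\tfrac\sigma2\,\bar\nu(s).$$
Let $F(v)=e^{v/\sigma}-1$. Convexity and $F(0)=0$ imply, pointwise,
$$F(u)-\gamma PF(u)\le F(u)-F(\gamma Pu)\le F'(u)f.$$
Summing against $m_\lambda$ gives $\langle\bar\nu,e^{u/\sigma}-1\rangle\le\frac12\langle\bar\nu,e^{u/\sigma}\rangle$. Thus $\langle\bar\nu,e^{u/\sigma}\rangle\le4\Gamma$, and
$$\langle\mu_y,e^{u_{\lambda,y}/\sigma}\rangle\le30\Gamma.\tag{6}$$

*Step 3: every start state.* We use the fixed-point argument of the Gale–Nikaido–Debreu lemma. Let $E_y(s)$ be the average of $e^{u_{\lambda,y}(s)/\sigma}$ over the ball $\|\lambda-y\|\le2r$ in $\mathbb R^d$. By (6), $\langle\mu_y,E_y\rangle\le30\Gamma$.

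Let $\mathcal D$ be the set of probability vectors whose entries are all at least $1/(2|S|)$. The vectors $E_y$ depend continuously on $(\mu_z)\in\mathcal D^Z$. The correspondence
$$(\mu_z)\longmapsto\prod_y\operatorname*{arg\,max}_{\mu'\in\mathcal D}\langle\mu',E_y\rangle$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use to define the policy. Compare $\mu_y$ with the equal mixture of $\delta_s$ and the uniform distribution. This gives $E_y(s)\le60\Gamma$ for all $y$ and $s$.

*Step 4: every estimate.* Given $\lambda\in\Theta$, choose $y\in Z$ within distance $r$. Let $\|\lambda'-\lambda\|\le r/(4H)$, and put $u=u_{\lambda,y}$, $u'=u_{\lambda',y}$ and $\xi=1-1/(2H)$. By (5), $u'\ge\xi(f+\gamma Pu')$. Hence
$$u-u'\le(1-\xi)u+\xi\gamma P(u-u'),$$
which implies $\max(u-u')\le\frac12\max u$. At a state maximizing $u$, we therefore have $u'\ge\frac12\max u$.

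These points $\lambda'$ fill a fraction $(8H)^{-d}$ of the ball defining $E_y$. Step 3 now gives
$$\max u\le2\sigma\log\big(60\Gamma(8H)^d\big).$$
The trajectory law does not depend on $\theta$. So (2), with reference task $y$, bounds the regret by
$$2K(\epsilon+r)+\max u\le K(2\epsilon+C_d\log H/L).\qquad□$$

### A.4 Properties of the corridor

In the lower bounds we assume that $H$ exceeds an absolute constant. For bounded $H$, they follow from Corollary 3.2. Scalar instances suffice for every $d$, since an interval embeds in $\mathbb R^d$.

*Proof of Lemma 6.1.* Before clipping, each step or gust map is nondecreasing and commutes with translation by $2k$. It thus preserves the relation $|x-x'|\le2ki$ for every integer $i\ge0$. Clipping does too. The maps are chosen with probabilities independent of the state, so $K_T^S\le1$.

A gust moves the state by at most $k$, so the outcomes of the two types are at distance at most one. Hence $K_T^\Omega\le q\,\mathrm{Lip}(\chi)$. The reward satisfies $K_R^\Omega\le1$ and $K_R^S\le4k/N$. Substitute these into Definition 2.1. □

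**Lemma A.1.** *Suppose that, with probability at least $1/2$, the walk satisfies one fixed condition below at all times $t<H$. Then its regret exceeds $H/10$.*

1. $|X_t|\le N/2$.
2. $X_t\le N/2$, *where* $\theta\ge1/2$.
3. $X_t\ge-N/2$, *where* $\theta\le-1/2$.

*Proof.* The largest reward is $1+|\theta|$. Let $Y_t$ be the number of steps to a best endpoint, under the policy that always pushes toward it. When $Y_t\ge1$, its mean increment is at most $-(1-q)/2+qk\le-1/4$. Its mean squared increment is always at most $1+qk^2\le2k$. Therefore
$$\mathbb EY_{t+1}^2\le\mathbb EY_t^2-\tfrac12\mathbb EY_t+2k.$$
Multiplying by $\gamma^t$ and summing gives $\sum_t\gamma^t\mathbb EY_t\le8N^2+4kH$. The reward falls short of its maximum by at most $2Y_t/N$. So, from every state,
$$V_\theta\ge H(1+|\theta|)-16N-8kH/N\ge H(1+|\theta|)-H/50.$$
Under each listed condition, the reward falls short by at least $1/2$. The confined walk thus loses at least $\frac14(1-e^{-1})H>0.15H$ against $H(1+|\theta|)$. □

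Fix an $L$-Lipschitz joint policy, and put $B=10\log H$ and $x_j=jk$. *Block $j$* is the interval $[x_j,x_{j+1}]$, for $-n\le j<n$.

Without gusts, the walk is a birth–death chain. Its right-step probability $p_\lambda(x)\in[1/4,3/4]$ is $L/2$-Lipschitz in $\lambda$. If $m$ is its reversible measure, then
$$G_j(\lambda):=\log\frac{m(x_{j+1})}{m(x_j)}=\sum_{x=x_j}^{x_{j+1}-1}\log\frac{p_\lambda(x)}{1-p_\lambda(x+1)}$$
is $4Lk$-Lipschitz in $\lambda$.

We use the bound of Carne (1985) and Varopoulos (1985). For an irreducible chain $P$ that is reversible with respect to $m$, and states $x,y$ at distance $D$ in its transition graph,
$$P^t(x,y)\le2\sqrt{m(y)/m(x)}\,e^{-D^2/(2t)}.$$
A *crossing* of a block is a time interval without gusts in which the walk starts at one end of the block and finishes at the other. A specified time interval of length $t$ is a rightward crossing of block $j$ with probability at most
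$$2\exp\Big(\frac{G_j(\lambda)}2-qt-\frac{k^2}{2t}\Big).\tag{7}$$
For a leftward crossing, replace $G_j$ by $-G_j$. There are at most $H^2$ time intervals ending before $H$, and $e^{-B/2}=H^{-5}$.

We will also *stretch* instances, replacing $\theta$ by $\theta/\Lambda$. This divides $K$ by $\Lambda$. The problem with parameters $(L,\epsilon)$ on the stretched instance is the problem with parameters $(L\Lambda,\epsilon/\Lambda)$ on the original.

### A.5 The lower bound in Theorem 5.1

Take $q=0$ and $k=\lceil\sqrt H\rceil$, so that the dynamics are shared and $K=H$. Suppose that an $L$-Lipschitz policy, with $L=10^{-6}\log H$, has $\mathrm{Reg}_0\le H/10$.

If $G_j(1)<-B$, then (7) shows that the walk from $x_j$ at $\theta=\lambda=1$ reaches $x_{j+1}$ before time $H$ with probability at most $2H^{-3}$. This contradicts Lemma A.1. So $G_j(1)\ge-B$, and symmetrically $G_j(-1)\le B$. By continuity, some $\lambda_j$ has $|G_j(\lambda_j)|\le B$. Define
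$$t_j(\lambda)=\frac{k^2}{B+|G_j(\lambda)|}\ge\frac{k^2}{2B+4Lk|\lambda-\lambda_j|}.$$
Integrating and summing over the $2n$ blocks gives
$$\frac12\int_{-1}^1\sum_jt_j(\lambda)\,d\lambda\ge\frac N{8L}\log\Big(1+\frac{2Lk}B\Big)\ge\frac{N\log H}{32L}\ge3H.$$
Fix $\theta=\lambda$ with $\sum_jt_j\ge3H$. Each $t_j$ is at most $H$, so some index $i$ satisfies both $\sum_{j<i}t_j\ge H$ and $\sum_{j\ge i}t_j\ge H$. Start the walk at $x_i$.

By (7), the probability that some block $j$ is crossed in at most $t_j$ steps before time $H$ is at most $8nH^{-3}<1/2$. Outside this event, the walk cannot reach either of $\pm N/2$ before time $H$. This contradicts Lemma A.1.

For an arbitrary budget $L$, stretch by $\Lambda=10^{-6}\log H/L$. This gives $\mathcal R_d^{\rm rew}\ge\Lambda/10$. Corollary 3.2 supplies the term $\epsilon$. □

### A.6 Theorem 4.2

First let $H^{-1/3}\le\epsilon\le1/2$, and take
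$$k=\lceil8B^2/\epsilon\rceil,\qquad q=B^2/k^2.\tag{8}$$
Then $qk\le\epsilon/8\le1/16$, and $k\le\sqrt H$ for large $H$.

**Lemma A.2.** *Assume (8), and let $1\le n'\le n$. Suppose that for every $\lambda\in\Theta$ and every integer $|j|\le n'$, there is a task $\theta$ such that:*

- *$|\theta-\lambda|\le\epsilon$ and $\chi(\theta)=j\bmod2$;*
- *$\pi_\lambda$ has regret at most $H/10$ in task $\theta$ from $x_j$.*

*Then $L\ge n'B/(2k)$.*

*Proof.* Start at $x_j$ in the task supplied by the hypothesis. A gust sends every state below $x_{j+1}$ to a state at most $x_j$. If the walk reaches $[x_{j+1},N]$, consider its last visit to $[-N,x_j]$ before first doing so. The path from that visit is a rightward crossing of block $j$.

By (8), $qt+k^2/(2t)\ge k\sqrt{2q}\ge B$. So if $G_j(\lambda)\le B$, then (7) shows that the walk stays below $x_{j+1}$ at all times $t<H$ with probability at least $1-2H^{-3}$. Symmetrically, if $G_{j-1}(\lambda)\ge-B$, it stays above $x_{j-1}$ with the same probability bound.

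The three cases of Lemma A.1 now give
$$G_{j-1}(\lambda)\ge-B\ \Longrightarrow\ G_j(\lambda)>B\qquad(-n'<j<n'),\tag{9}$$
$$G_j(1)>B,\qquad G_j(-1)<-B\qquad(-n'\le j<n').\tag{10}$$
Let $I_j=\{\lambda:|G_j(\lambda)|\le B\}$ for $-n'\le j<n'$. If $\lambda\in I_i$, repeated use of (9) gives $G_j(\lambda)>B$ for all $i<j<n'$. The sets $I_j$ are therefore disjoint.

By (10) and the Lipschitz bound on $G_j$, each $I_j$ contains an interval of length at least $2B/(4Lk)$. There are $2n'$ such sets in $[-1,1]$. Hence $n'B/(Lk)\le2$. □

*Proof of Theorem 4.2.* Take $\chi(\theta)=2\,\mathrm{dist}(\theta/\epsilon,\mathbb Z)$. Every closed interval of length $\epsilon$ contains a point where $\chi=0$ and a point where $\chi=1$. Lemma 6.1 gives $K\le2001H$. By Lemma A.2 with $n'=n$, any policy with $\mathrm{Reg}_\epsilon\le H/10$ has
$$L\ge\frac{NB}{4k^2}\ge\frac{c_1H\epsilon^2}{\log^3H},\tag{11}$$
for an absolute constant $0<c_1\le1$.

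Now let $L$ and $\epsilon$ be arbitrary with $L\epsilon\ge1$, and set
$$\Lambda=\frac1{\log H}\left(\frac{c_1H\epsilon^2}{2L}\right)^{1/3}.$$
If $\Lambda<2\epsilon$, the theorem follows from Corollary 3.2. Otherwise $H^{-1/3}\le\epsilon/\Lambda\le1/2$, and the pair $(L\Lambda,\epsilon/\Lambda)$ violates (11). Stretching the corresponding corridor gives $\mathcal R_d\ge\Lambda/20010$, which proves the theorem. □

### A.7 Claim 5.2

Corollary 3.2 carries over because its lower bound uses a single state.

For hidden rewards, let every $\mu_y$ in Appendix A.3 be the equal mixture of $\mu$ and the uniform distribution. Then (6) and Jensen's inequality give $\langle\mu,u_{\lambda,y}\rangle\le\sigma\log(60\Gamma)$. Applying (2) proves the upper bound.

For hidden dynamics, we let the task choose where the corridor is entered. Assume $H^{-1/3}\le\epsilon\le1/2$ and (8). Put $n'=\lfloor\epsilon n\rfloor$, which is at least $\epsilon n/2\ge1$ for large $H$. Let $(\psi(\theta),\chi(\theta))$ travel around the boundary of $[-n',n']\times[0,1]$ with period $\epsilon$, traversing each side at constant speed in a quarter period. Write $[v]$ for the unbiased random rounding of $v$ to an adjacent integer. The laws of $[v]$ and $[v']$ are at Wasserstein distance $|v-v'|$ on the real line.

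Add zero-reward states $(t,y)$, for integers $0\le t\le N$ and $|y|\le tn'$. The start state is $(0,0)$. Regardless of the action, $(t,y)$ moves to $(t+1,y+[\psi(\theta)])$ when $t<N$, and $(N,y)$ moves to $x_{[y/N]}$.

Within a layer $t$, use the distance $|y-y'|/N$. Put different layers at distance $N$, counting the corridor as a layer. Every layer has diameter at most $N$, so this is a metric. The bounds $K_T^S\le1$ and $K_R^S\le4k/N$ persist. Moreover,
$$K_T^\Omega\le\max\Big\{\frac{8n'}{\epsilon N},\frac{4q}\epsilon\Big\}\le\frac4k,$$
so $K\le CH$.

For every $\lambda$ and $|j|\le n'$, some $\theta$ within $\epsilon$ of $\lambda$ has $(\psi(\theta),\chi(\theta))=(j,\ j\bmod2)$. In that task, the agent reaches $x_j$ deterministically at time $N+1$. Since $\gamma^{N+1}\ge1/2$, regret at most $H/20$ from the start state implies the hypothesis of Lemma A.2. It therefore forces
$$L\ge c_2H\epsilon^3/\log^3H$$
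for an absolute constant $0<c_2\le1$.

For arbitrary $L\epsilon\ge1$, set $\Lambda=(c_2H\epsilon^3/(2L\log^3H))^{1/4}$. If $\Lambda<2\epsilon$, use Corollary 3.2. Otherwise $H^{-1/4}\le\epsilon/\Lambda\le1/2$, and stretching by $\Lambda$ gives $\mathcal R_d\ge c\Lambda$. □
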